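# On the Low-Weight Codewords of Pre-transformed Reed-Muller Codes: A Short Proof by Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ye, Zhang, Wang, Yan and Ma studied the Reed-Muller (RM) code RM$(m,r)$ under a uniformly random upper-triangular pre-transformation. They showed that the average number of codewords of weight at most $2^{m-r+k}$ has logarithm $(2^{k+2}-1)r+O(\log r)$, when $k$ is fixed, $m\ge r+2$ and $r/m$ is bounded away from zero. In this paper, we give a short, self-contained proof of this theorem and of its bounds for individual rows. The main step is to split the support of a word into pairs and count the sets of pairs. The argument applies whenever $m\ge r+2$ and $r\ge 2^{k+5}$, with no condition on $r/m$, and it replaces $O(\log r)$ by a constant depending only on $k$. We also shorten the proof of the companion result for decreasing polar codes.

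## I. Introduction

Arıkan's polar codes [1] achieve the capacity of symmetric binary-input memoryless channels. At practical lengths they are decoded with a list [2], and for long lists the error rate is governed by the low-weight codewords.

Cyclic redundancy check (CRC) aided codes [3] and polarization-adjusted convolutional (PAC) codes [4] remove many of these codewords. Both can be described by an upper-triangular matrix applied before the polar transform, and such a matrix never lowers the minimum distance [5]. In [6], the average spectrum under a random matrix was computed recursively from the spectra of polar cosets, which had been studied in [7], [8]. For a fixed matrix, an enumeration algorithm for minimum-weight codewords appears in [9], and lower bounds on their number appear in [9], [10].

The growth rate of the average for RM codes was found by Li et al. [11, Theorems 2 and 3], whose proof is the only one we know. For minimum weight, it estimates a binomial sum in seven ranges and checks small cases by computer. For higher weights, it applies a nested induction on three parameters to the recursion of [6], and several further steps are only outlined.

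In this paper, we prove both theorems together without that recursion. The leading monomial of a word forces even weight on each of a family of subcubes, so the support is a union of pairs of a restricted kind. Counting these unions gives one inequality, valid for all $k\le r$ and all information rows, and the upper bound follows by summing three geometric series. Counting even configurations by pairings is a standard device, familiar from moment computations. What is new here is its use in place of the inductions of [11].

Section II fixes the description of the codes. Section III states the counting lemmas and the results, and Section IV concludes. The appendices contain the complete proofs.

## II. Background

### A. Polar and RM Codes as Monomial Codes

Let $N=2^m$ and $F_N=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes m}$. As in [12], we identify a word of length $N$ with a multilinear polynomial in $x_0,\dots,x_{m-1}$, evaluated on $\mathbf F_2^m$. Row $i$ of $F_N$ is the monomial $\prod_j x_j^{a_j}$, where $N-i=\sum_j a_j2^j$ in binary.

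We order monomials by $\sum_j a_j2^j$, so that smaller monomials are later rows. Equivalently, $g<f$ if the highest variable on which they differ belongs to $f$. A monomial of degree $p$ is written $f=x_{i_{p-1}}\cdots x_{i_0}$ with $i_0<\dots<i_{p-1}$. Note that $i_s-s$ is non-decreasing in $s$. The *top index* of $f$ is $\tau(f)=i_{p-1}$, with $\tau(1)=-1$.

A monomial code is spanned by a set $\mathcal I$ of monomials, called the information set. The other monomials are *frozen*. For RM$(m,r)$, $\mathcal I$ consists of all monomials of degree at most $r$.

### B. Decreasing Monomial Codes

The set $\mathcal I$ is *decreasing* if it is closed under deleting a variable and under replacing a variable by an absent one of smaller index. Suppose that $\mathcal I$ is decreasing and has largest degree $r$. Bardet et al. [12] showed that the code has minimum distance $2^{m-r}$, and that the number of codewords of this weight is

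$$N(2^{m-r})=\sum_{x_{i_{r-1}}\cdots x_{i_0}\in\mathcal I}2^{\sum_{s=0}^{r-1}(i_s-s+1)}.\tag{1}$$

We use (1) only for the polar-code result of Section III-D.

### C. Pre-Transformed Codes

Let $T$ be a binary upper-triangular $N\times N$ matrix with unit diagonal. The pre-transformed code consists of the words $uTF_N$, where the message $u$ vanishes on the frozen positions. Throughout, the entries of $T$ above the diagonal are independent fair bits.

## III. The Number of Low-Weight Codewords

### A. Notations and definitions

Logarithms are to base 2, and $w(c)$ is the Hamming weight of $c$. If $c$ involves only $x_0,\dots,x_{n-1}$, then $w_n(c)=2^{n-m}w(c)$ is its weight as a function on $\mathbf F_2^n$. Put

$$V(a,b)=\sum_{j=0}^{b}\binom aj,$$

which is $0$ for $b<0$. We use the usual estimate $V(a,b)\le(ea/b)^b$ for $1\le b\le a$.

Let $N(d,T)$ and $A(d,T)$ be the numbers of non-zero codewords of weight exactly $d$ and at most $d$. Let $\mathcal S(f)$ be the set of all words whose largest, or *leading*, monomial is $f$. The codewords in $\mathcal S(f)$ are said to be *induced* by $f$. Following [11], $N(m,f,d)$ and $A(m,f,d)$ denote the average numbers of such codewords of weight exactly $d$ and at most $d$. Finally, $\phi(f)$ is the number of frozen monomials smaller than $f$.

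Suppose that $f\in\mathcal I$ is row $i$, and that the first non-zero bit of $u$ is $u_i$. The first non-zero bit of $uT$ is then also in position $i$. The later bits of $uT$ are independent and fair, because bit $j>i$ has its own summand $T_{ij}$. So $uTF_N$ is uniform on the $2^{N-i}$ words of $\mathcal S(f)$. There are $2^{N-i-\phi(f)}$ such messages, and they give distinct codewords. This proves the averaging identity of [6]:

$$A(m,f,d)=2^{-\phi(f)}\,\bigl|\{c\in\mathcal S(f):w(c)\le d\}\bigr|,\qquad E(A(d,T))=\sum_{f\in\mathcal I}A(m,f,d).\tag{2}$$

The same holds for $N$, with $w(c)=d$.

In RM$(m,r)$, a monomial $f=x_{i_{p-1}}\cdots x_{i_0}$ of degree $p\le r$ has

$$\phi(f)=\sum_{s=0}^{p-1}V\bigl(i_s,\ i_s-s-(r-p)-2\bigr).\tag{3}$$

Indeed, a smaller monomial whose highest difference from $f$ is at $x_{i_s}$ has degree $(p-1-s)+(i_s-j)$, where $j$ is the number of variables it omits among $x_0,\dots,x_{i_s-1}$. It is frozen exactly when $j\le i_s-s-(r-p)-2$.

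### B. The lightest codewords induced by a row

**Lemma 1.** *Let $f=x_{i_{p-1}}\cdots x_{i_0}$. Every word of $\mathcal S(f)$ has weight at least $2^{m-p}$, and exactly $2^{\sum_s 2^{i_s-s}}$ of them have this weight. Hence, in pre-transformed RM$(m,r)$, a monomial $f$ of degree $r-k$, $0\le k\le r$, satisfies*

$$\log N(m,f,2^{m-r+k})=\sum_{s=0}^{r-k-1}\Bigl(2^{i_s-s}-V(i_s,\ i_s-s-k-2)\Bigr).\tag{4}$$

*Proof.* See Appendix A. ∎

*Remark 1.* Formula (4) is from [11], and we reprove it for completeness. It gives the lower bound and part (a) of Theorem 1 below. The upper bound on $E(A(d,T))$ does not use it.

### C. Low-weight codewords of pre-transformed RM codes

In this subsection, the code is pre-transformed RM$(m,r)$, $k$ is an integer with $0\le k\le r$, and

$$D=2^{k+2},\qquad d=2^{m-r+k}.$$

For $m\ge r+2$, we give each $f\in\mathcal I$ a *type* $(\ell,t)$ as follows.

- $\ell$ is the least integer $\ell\ge2$ such that $f$ involves only the first $n=r+\ell$ variables.
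- $t$ is the largest integer $t\ge0$ such that $x_{n-1}\cdots x_{n-t}$ divides $f$.

Thus $\ell=2$, $\ell=3$ and $\ell\ge4$ correspond to $\tau(f)\le r+1$, $\tau(f)=r+2$ and $\tau(f)\ge r+3$. We always have $n\le m$ and $t\le r$, and we have $t\ge1$ when $\ell\ge3$. Let $E_{\ell,t}$ be the sum of $A(m,f,d)$ over all $f\in\mathcal I$ of type $(\ell,t)$.

**Lemma 2.** *If $m\ge r+2$, then $E_{\ell,t}\le2^{\eta(\ell,t)}$ for $\ell\ge2$ and $0\le t\le r$, where*

$$\eta(\ell,t)=2^{\ell-3}D\,(r+t+3)-\sum_{j=1}^{t}V(r+\ell-j,\ \ell-2).\tag{5}$$

*Proof.* See Appendix B. The first term of (5) comes from counting sets of pairs, and the second counts frozen monomials. ∎

**Theorem 1.** *(a) If $\deg f=r-k$, then*

$$\log N(m,f,d)\le\begin{cases}(D-2)r+\binom{D-1}{2},&\tau(f)=r+2,\\[2pt](D-1)r,&\tau(f)\le r+1.\end{cases}\tag{6}$$

*(b) If $m\ge r+2$ and $r\ge8D$, then*

$$\sum_{f\in\mathcal I,\ \tau(f)\ge r+3}A(m,f,d)\le\frac{r}{2^r-1}<1\tag{7}$$

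*and*

$$(D-1)(r-k)\ \le\ \log E(A(d,T))\ \le\ (D-1)r+4D+2.\tag{8}$$

*The lower bound in (8) does not require $r\ge8D$.*

*Proof.* The details are in Appendix C. *Step 1* sums (5) over the types, which gives (7) and the upper bound in (8). *Step 2* reads (6) and the lower bound from (4). ∎

*Remark 2.* Theorem 1 contains all assertions of [11, Theorems 2 and 3].

- For rows with $\tau(f)\ge r+3$, it is stated there that $\log N(m,f,d)\le0$ and $\log A(m,f,d)\le0$ for large $r$. By (7), this holds even for the sum over these rows.
- For the remaining rows of degree $r-k$, the stated bounds are $(D-2)r+O(1)$ and $(D-1)r$, and for $k=0$ they are $2r+3$ and $3r$. These follow from (6), with the same constants when $k=0$.
- For the remaining rows of higher degree, the stated bound is $(D-1)r+\log r+O(1)$. This follows from (8), since $A(m,f,d)\le E(A(d,T))$.
- The stated estimate for the whole code is (8) with $O(\log r)$ in place of $4D+2$. For $k=0$, Lemma 1 gives $A(d,T)=N(d,T)$.

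In the last two items, [11] fixes $k$ and assumes $r/m>\gamma$ for a constant $\gamma>0$. Only finitely many such pairs $(m,r)$ have $r<8D$, so our threshold loses nothing.

*Remark 3.* For fixed $k$ and $r\to\infty$, (8) says that $E(A(d,T))=\Theta(2^{(D-1)r})$, uniformly in $m\ge r+2$. By comparison, when $r/m$ stays away from $0$ and $1$, the original RM code already has $2^{\Theta(m^2)}$ codewords of minimum weight [11], [12].

### D. Minimum-weight codewords of pre-transformed polar codes

The next statement is [11, Theorem 4]. Its proof there relies on the seven-range estimate and the computer check. Monotonicity of $V$ is enough to replace both.

**Theorem 2.** *Let $\mathcal I$ be decreasing with largest degree $r$, and let $f^*$ be its largest monomial of degree $r$. Then*

$$E(N(2^{m-r},T))\le N(2^{m-r}).$$

*Equality holds if $r\le1$. For $r\ge2$, equality holds if and only if $\tau(f^*)\le r+1$ and $\mathcal I$ contains every monomial $g<f^*$ of degree at most $r$.*

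*Proof.* See Appendix D. ∎

## IV. Conclusion

A count of pairs, weighed against a count of frozen monomials, bounds the average number of low-weight codewords of a randomly pre-transformed RM code. For fixed $k$, $m\ge r+2$ and $r\ge2^{k+5}$, this bound is within a constant factor of the contribution of a single row. It yields the theorems of [11] on these codes without the spectrum recursion and without computer checks.

## Appendix A

*Proof of Lemma 1.* We use induction on $p$. For $p=0$, the only word is the constant $1$.

Let $p\ge1$ and $i=i_{p-1}$. The words of $\mathcal S(f)$ are $c=a+x_ib$, where $b\in\mathcal S(f/x_i)$ and $a$ is any function of $x_0,\dots,x_{i-1}$. Then

$$w_{i+1}(c)=w_i(a)+w_i(a+b)\ \ge\ w_i(b)\ \ge\ 2^{i-(p-1)},$$

that is, $w(c)\ge2^{m-p}$. Equality holds exactly when $b$ has least weight and the support of $a$ in $\mathbf F_2^i$ lies in that of $b$. Each such $b$ allows $2^{2^{i-(p-1)}}$ choices of $a$, which gives the count. Formula (4) now follows from (2) and (3). ∎

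## Appendix B

*Proof of Lemma 2.* Put $n=r+\ell$ and $b=2^{\ell+k-1}=2^{\ell-3}D$. Let $c$ be a word with $w(c)\le d$ whose leading monomial $f$ has type $(\ell,t)$. Then $c$ is a function on $\mathbf F_2^n$, and $w_n(c)\le2b$.

Since $t\le r\le n-2$, the variable $x_{n-t-1}$ exists, and by the choice of $t$ it does not divide $f$. Every multiple of $x_{n-1}\cdots x_{n-t-1}$ is therefore larger than $f$. So each monomial of $c$ omits at least one of these $t+1$ variables.

Cut $\mathbf F_2^n$ into $2^{n-t-1}$ subcubes by fixing the other variables. Each monomial of $c$ has even weight on each subcube, and hence so does $c$. The support of $c$ is thus a union of at most $b$ pairs, each lying within a subcube. There are

$$2^{n-t-1}\binom{2^{t+1}}2\le2^{n+t}$$

such pairs. The subcubes depend only on the type, so the number of words $c$, over all $f$ of this type, is at most

$$V(2^{n+t},b)\le\bigl(e\,2^{r+t+1-k}\bigr)^b\le2^{b(r+t+3)}.$$

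Here $b\le2^{n+t}$ because $k\le r$.

Finally, let $p=\deg f$. We have $i_{p-j}=n-j$ for $1\le j\le t$, and keeping only these terms of (3) gives

$$\phi(f)\ge\sum_{j=1}^tV(n-j,\ \ell-2).$$

The lemma follows from (2). ∎

## Appendix C

*Proof of Theorem 1.*

*Step 1: summing over the types.* Let $m\ge r+2$ and $r\ge8D$.

1\) For $\ell=2$ and $0\le t\le r$,

$$\eta(2,t)=\tfrac D2(r+t+3)-t=(D-1)r+\tfrac{3D}2-\bigl(\tfrac D2-1\bigr)(r-t).$$

Since $D\ge4$, we get $\sum_tE_{2,t}\le2^{(D-1)r+3D/2+1}$.

2\) For $\ell=3$ and $1\le t\le r$, the sum in (5) is

$$\sum_{j=1}^t(r+4-j)=(r+3)+(t-1)\bigl(r+3-\tfrac t2\bigr)\ge r+(t-1)\tfrac r2.$$

Hence

$$\eta(3,t)\le(D-1)r+4D-\bigl(\tfrac r2-D\bigr)(t-1).$$

Since $r/2-D\ge1$, we get $\sum_tE_{3,t}\le2^{(D-1)r+4D+1}$.

3\) For $\ell\ge4$ and $1\le t\le r$, start from

$$\eta(4,t)\le2D(2r+3)-\binom{r+3}2\le(r+2)\Bigl(4D-\frac{r+3}2\Bigr)\le-r.$$

Pascal's rule gives $V(a+1,b+1)=V(a,b+1)+V(a,b)\ge2V(a,b)$. So when $\ell$ increases by one, the first term of (5) doubles and the subtracted sum at least doubles. Thus $\eta(\ell+1,t)\le2\eta(\ell,t)$, and

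$$\eta(\ell,t)\le-2^{\ell-4}r\le-(\ell-3)r.$$

It follows that

$$\sum_{\ell\ge4}\sum_{t=1}^rE_{\ell,t}\le r\sum_{j\ge1}2^{-jr}=\frac r{2^r-1},$$

which is (7).

Adding the three parts gives

$$E(A(d,T))\le2^{(D-1)r}\bigl(2^{3D/2+1}+2^{4D+1}\bigr)+1\le2^{(D-1)r+4D+2}.$$

*Step 2: rows of degree $r-k$.* This step does not assume $r\ge8D$. The $s$-th term of (4) is

$$\begin{cases}2^{i_s-s}\le D-1,&i_s-s\le k+1,\\ D-1,&i_s-s=k+2,\\ (D-1)+(D-i_s),&i_s-s=k+3.\end{cases}$$

If $\tau(f)\le r+1$, then $i_s-s\le k+2$ for every $s$, so

$$\log N(m,f,d)\le(D-1)(r-k)\le(D-1)r.$$

When $m\ge r+2$, the first inequality is an equality for $f=x_{r+1}\cdots x_{k+2}$. As in [11], this row gives the lower bound in (8).

If $\tau(f)=r+2$, then $i_s-s\le k+3$ for every $s$, with equality at the top index, where $D-i_s=D-r-2$. The other indices with $i_s-s=k+3$ are distinct integers, each at least $3$. Therefore

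$$\log N(m,f,d)\le(D-1)r+(D-r-2)+\sum_{i=3}^{D}(D-i)=(D-2)r+\binom{D-1}2.$$

This proves (6). ∎

## Appendix D

*Proof of Theorem 2.* By Lemma 1, only monomials $f\in\mathcal I$ of degree $r$ induce codewords of weight $2^{m-r}$. Every monomial of degree above $r$ is frozen, so the count in (3) gives

$$\phi(f)\ \ge\ \sum_sV(i_s,\ i_s-s-2)\ \ge\ \sum_sV(i_s-s,\ i_s-s-2)=\sum_s\bigl(2^{i_s-s}-(i_s-s+1)\bigr).\tag{9}$$

By (2) and Lemma 1, $\log N(m,f,2^{m-r})\le\sum_s(i_s-s+1)$. Summing over $f$ and comparing with (1) proves the inequality.

Equality holds exactly when both inequalities in (9) are tight for every such $f$.

- The first is tight exactly when $\mathcal I$ contains every $g<f$ of degree at most $r$. For $r\le1$, this is automatic because $\mathcal I$ is decreasing.
- The function $V(a,b)$ is strictly increasing in $a$ for $b\ge1$ and constant in $a$ for $b\le0$. So the second is tight exactly when $i_s-s\le2$ for all $s\ge1$. This is vacuous for $r\le1$, and it means $\tau(f)\le r+1$ for $r\ge2$.

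Both conditions pass from $f^*$ to every smaller $f$, so it suffices to impose them on $f^*$. ∎
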